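# SEARCH AT TEST TIME: THE LIMITS OF FROZEN PRIVILEGED TEACHERS ON LOOKUP TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In privileged distillation, a teacher that sees a reference answer supervises every token of a student's reasoning. Recent theory shows that particular teachers improve the student's prediction while damaging its execution. We ask what the *best* teacher can do. We study random lookup tasks in which the correct route through a tree of tables must be learned. The teacher is frozen, does not know the route, and sees a short reference. Both models have $r$ rounds of access per token to separately read tables, with width subpolynomial in the table size. The student is a converged population fit of on-policy forward KL, or of reverse KL with bounded teacher log-probabilities.

For every such teacher, we prove that the student behaves as if the reference were random until its own trace has computed it. It must therefore repeat the search for the route on every test question. For direct table lookups, we determine the asymptotically optimal accuracy of answer-only distillation at each fixed budget. The optimum is attained by a teacher that ignores the answer until the last token. For soft attention, the upper bound holds with $r$ replaced by $4r$.

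We also quantify how detailed a reference must be. Suppose the route has $K$ binary choices and the reference shows one result every $\ell\ge r+6$ steps. With direct lookups and a large enough answer alphabet, the student needs $\Theta((K/\ell)2^{\ell-r})$ written states, although about $K/r$ suffice to solve the task. Finally, the answer-only barrier can be removed by a deeper teacher, or by minimizing the same reverse KL without holding the student's prefixes fixed.

## 1 INTRODUCTION

On-policy self-distillation (OPSD) trains a model on its own rollouts, with targets from a copy that has been shown a reference (Zhao et al., 2026). Its appeal is that supervision at every token should tell the student which steps to take. The evidence for this is mixed. Privileged teachers can harm long reasoning (Kaur et al., 2026). Their scores locate errors poorly (Maniparambil et al., 2026). References taken from other problems can work about as well as correct ones (Ichihara et al., 2026).

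Anonymous (2026) gives a useful language for these failures by separating **prediction**, the quality of the answer once a computation is finished, from **execution**, whether the student carries out that computation. On a sequential lookup task, that paper exhibits teachers that help the first and hurt the second. The teachers' tendency to answer early is part of the construction, and the student's lookups are fixed in advance. This leaves the main design question open: could a better teacher use the reference to teach execution?

To make the question meaningful, we give the task something to learn. The tables form a tree, and one route through it, the same for all questions, produces the answer. A student that knows the route can follow it with a short trace. When the answer alphabet is large, a single labeled example identifies the route with high probability, so the reference contains everything that is needed.

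Nevertheless, no frozen teacher as shallow as the student can pass this information on. To connect the reference with a route, the teacher must evaluate that route, and it can do so only after the student has written down most of the computation. Before then, its targets do not depend on which route is correct. The student may store the correct route in its weights, but the loss gives it no reason to try that route first. Our contributions, under the assumptions of Section 3, are as follows.

1. **The distilled student searches at test time.** Every fit imitates a teacher whose reference is random in all entries not yet computed. Encoding the trace differently does not make the search cheaper (Theorem 1).
2. **The value of a reference answer.** For direct lookups, the best accuracy over all teachers is the value of a covering problem on the tree. Privilege at intermediate positions adds nothing to it (Theorem 2).
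3. **The cost of skipped steps.** On binary trees, the required reasoning length is exponential in the gap between the results shown in the reference. The bounds match up to a constant for direct lookups (Theorem 3).
4. **Two ways past the barrier.** A deeper teacher, or an objective that accounts for which prefixes the student visits, yields accurate students that execute a single route (Theorem 4).

## 2 RELATED WORK

### 2.1 PRIVILEGED TEACHERS

A student that lacks the teacher's information fits a conditional average of the teacher, which can be a poor policy (Weihs et al., 2021; Swamy et al., 2022; Hossain et al., 2026). Anonymous (2026) and Feng et al. (2026) construct privileged teachers whose advantage does not transfer. We adopt the former's fresh lookup tables and self-consistent fits, and optimize over teachers.

Two other works are close to our question. Li et al. (2026) observe that answer-conditioned teachers are nearly silent before the final answer, and bound the information they supply by the answer's entropy. Our obstruction is computational: it persists when the answer determines the route, and a deeper teacher removes it. Maniparambil et al. (2026) argue from experiments that a teacher that only scores cannot search. Our results give a formal version of that view and quantify its cost. They also offer a mechanism for the small or variable benefit of correct references (Ichihara et al., 2026; Shrestha & Tessier, 2026; Zhang et al., 2026).

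Token-level distillation usually holds the prefix distribution fixed (Agarwal et al., 2024), whereas sequence-level reverse KL does not (Gu et al., 2024; Piskorz et al., 2026). This is the distinction between stable and optimal points in performative prediction (Perdomo et al., 2020).

### 2.2 LOWER BOUNDS ON REASONING LENGTH

Lower bounds for transformers and chains of thought concern what a model can express (Chen et al., 2024; Amiri et al., 2025; Tomlinson et al., 2026). In our tasks a short solution is expressible, and the lower bound concerns what distillation selects.

The proofs adapt three known tools: pebbling arguments for random functions (Dwork et al., 2005; Alwen & Serbinenko, 2015), density-restoring partitions (Göös et al., 2017), which Mao et al. (2025) applied to pointer chasing, and a chain rule for Hellinger distance (Jayram, 2009). We prove the versions we need.

## 3 PROBLEM SETUP

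**A task with several routes.** Fix a rooted tree with $n$ nodes. There are $M=2^m$ states and $N\ge2$ answers, and $u=1/N$. Each non-root node $v$ has a table $f_v$. It maps $[M]$ to $[M]$ if $v$ is internal, and to $[N]$ if $v$ is a leaf. A question $X$ consists of independent uniform tables and a uniform $S_{\rm root}\in[M]$. Set

$$S_v=f_v(S_{{\rm parent}(v)}).$$

A *rule* $\theta=(\theta_1,\dots,\theta_d)$ is a tuple of distinct leaves. It is drawn once from a prior $\nu$ and shared by all questions. The reference and the answer are

$$Z=(S_{\theta_1},\dots,S_{\theta_d}),\qquad Y=Z_d .$$

The case $d=1$ is answer-only privilege. For $d>1$ the reference also lists intermediate results.

**What a model can do.** A policy emits bits and then one answer in $[N]$. After $T$ bits it must answer. Writing one state takes $m$ bits, but we impose no format on the trace.

To produce a token, the policy sees the prefix $h$ and $S_{\rm root}$, and queries the tables in $r$ adaptive rounds. Its output distribution is an arbitrary function of what it has seen. We consider two forms of access, each with a width $w$.

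| Policy | Query to each table in each round | Reach $R$ |
|---|---|---|
| Lookup | The values at $w$ chosen positions | $r$ |
| Attention | Any $w$-bit function of that table | $4r$ |

Attention policies include $r$-layer softmax transformers in which each table is encoded separately and the other positions attend to all tables, with fixed-point weights and values summed exactly. Each table returns its share of every attention numerator and denominator. For one-layer transformers, separate encoding is automatic.

**What the teacher knows.** A teacher is a family $(q_z)_{z\in[N]^d}$ of policies, one for each reference. It may depend on the tree and on $\nu$, but not on $\theta$. The trained student $p_\theta$ may depend on $\theta$ arbitrarily, including in its queries.

**What distillation fits.** Let $\Delta(q,p)$ be either ${\rm KL}(q\|p)$ or ${\rm KL}(p\|q)$. With prefixes generated by $p$, the loss of a candidate $p'$ is

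$$\mathcal L_\theta(p';p)=\mathbb E_{X,\ \text{trace}\sim p}\sum_{h\text{ visited}}\Delta\big(q_Z(\cdot\mid X,h),\,p'(\cdot\mid X,h)\big).\tag{3.1}$$

**Setting 1.** We let $m\to\infty$ and call a quantity *small* if it is at most $M^{o(1)}$. The quantities $n$, $N^d$, $r$, $T$, the number of rules, and all widths are small, and $T\ge m$. All policies have $r$ rounds and the same form of access. For reverse KL, the teacher gives each allowed token probability at least $e^{-\Lambda}$, where $\Lambda\ge1$ is small.

A family $(p_\theta)$ with finite losses is a *fit* if, for every family $(p'_\theta)$ of small width,

$$\mathbb E_\theta\big[\mathcal L_\theta(p_\theta;p_\theta)-\mathcal L_\theta(p'_\theta;p_\theta)\big]\le o(1).\tag{3.2}$$

Thus the student has converged on its own prefixes, and more width would not help it. We do not claim that every teacher has such a fit. Every teacher does have an exact self-consistent fit over the readouts of suitable frozen features, and our impossibility results hold for that fit too (Remark 1).

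**Evaluation and coverage.** Let $A_{\rm free}$ be the probability that the student's answer is $Y$, averaged over $\theta$, $X$ and sampling.

A set $C$ of internal non-root nodes, called *checkpoints*, *covers* a leaf $v$ with reach $R$ if consecutive members of $\{{\rm root}\}\cup C\cup\{v\}$ on the route to $v$ are at most $R$ edges apart. For $d=1$ define

$${\rm Cov}_R(k)=\max_{|C|\le k}\ \nu\{\text{leaves covered by }C\text{ with reach }R\}.$$

This is the success probability of the best blind search that writes down $k$ states.

## 4 MAIN RESULTS

We first describe every fitted student. We then optimize over teachers, for answers and for worked solutions, and finally show how the barrier can be removed. Proofs are in Appendices A–C.

### 4.1 THE DISTILLED STUDENT SEARCHES AT TEST TIME

For a distribution $\pi$ on references, let ${\rm Avg}(\pi)$ be the corresponding average of the teacher's next-token distributions:

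$${\rm Avg}(\pi)=\sum_z\pi(z)q_z\quad\text{(forward KL)},\qquad {\rm Avg}(\pi)\propto\exp\sum_z\pi(z)\log q_z\quad\text{(reverse KL)}.$$

Suppose each prefix has a set $D(X,h)$ of *completed* leaves. The *counterfeit reference* has $i$-th entry $S_{\theta_i}$ if $\theta_i\in D(X,h)$, and an independent uniform entry otherwise. Write $\pi^\circ$ for its law, and let $g_\theta={\rm Avg}(\pi^\circ)$. The process $g_\theta$ is a search: it can react to the identity of $\theta_i$ only after completing that leaf in the current trace.

**Theorem 1 (Distillation is test-time search).** *Under Setting 1, for every teacher and every fit there are sets $D(X,h)$, increasing along each trace and not depending on which $\theta$ is drawn, with the following properties.*

*(i) Imitation. The laws of the question and trace under $p_\theta$ and $g_\theta$ have total variation distance $o(1)$, on average over $\theta$.*

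*(ii) Cost of completion. With probability $1-o(1)$ over $X$, every set $D(X,h)$ is covered with reach $R$ by at most $k_T=\lfloor(1+o(1))T/m\rfloor$ checkpoints.*

*(iii) Accuracy. Let $P_{\rm complete}$ be the probability, averaged over $\theta$, that $g_\theta$ completes $\theta_d$. Then*

$$A_{\rm free}\le u+(1-u)P_{\rm complete}+o(1).$$

Part (ii) holds simultaneously for all strings $h$. It therefore covers traces that compress states, write only parts of them, or combine several routes in the same bits.

### 4.2 THE VALUE OF A REFERENCE ANSWER

With an answer alone, the search receives no feedback until it has succeeded.

**Theorem 2 (Optimal answer-only distillation).** *Under Setting 1, let $d=1$.*

*(i) For every teacher and every fit, $A_{\rm free}\le u+(1-u)\,{\rm Cov}_R(k_T)+o(1)$.*

*(ii) For lookup policies and $T=km$ with $k\ge1$ fixed, the best accuracy over all teachers and fits is*

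$$\boxed{A_{\rm free}=u+(1-u)\,{\rm Cov}_r(k)+o(1).}\tag{4.1}$$

*It is attained by a teacher that ignores the reference at the first $T$ positions.*

The optimal teacher has the form of the PROCESS protocol of Anonymous (2026), which uses privilege only at the terminal step. That protocol was introduced as an analytical control. In our setting it is optimal among all teachers, under either divergence.

As an example, take $J$ equally likely disjoint routes of length $K\ge 2R$. Then

$${\rm Cov}_R(k)=\min\Big\{1,\ \frac1J\Big\lfloor\frac{k}{\lceil K/R\rceil-1}\Big\rfloor\Big\}.$$

A student that follows the correct route needs fewer than $K/r$ states. At a budget of $\lceil K/r\rceil$ states, every fit has accuracy at most $u+O(1/J)+o(1)$. A constant advantage over guessing takes $\Omega(JK/r)$ states.

### 4.3 HOW DETAILED A REFERENCE MUST BE

Intermediate results do help execution, because they let the search discard routes early. Take a complete binary tree of depth $K=d\ell$. Attach one extra leaf, a *label*, to each node at depths $\ell,2\ell,\dots,d\ell$. The rule consists of the $d$ labels along a uniformly random path. The reference thus shows one result every $\ell$ steps, without naming the choices in between.

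**Theorem 3 (The cost of skipped steps).** *Under Setting 1, consider this task with $\ell\ge R+6$.*

*(i) For every teacher, a fit with $A_{\rm free}\ge3/4$ requires, for large $m$,*

$$T\ge\frac1{40}\cdot\frac K\ell\,2^{\ell-R}\,m .$$

*(ii) If $T=4(K/\ell)2^{\ell-r}m$ and $N\ge2^KTm^2$, some teacher has a fit with $A_{\rm free}=1-o(1)$.*

The condition on $N$ is compatible with Setting 1 whenever $K=o(\sqrt m)$. For lookup policies the two bounds differ by a constant factor. Once the gap exceeds the model's reach, each further skipped step roughly doubles the reasoning needed on every test question. Answer-only privilege is the case $\ell=K$, where the length is exponential in the depth of the task.

### 4.4 TWO WAYS PAST THE BARRIER

These bounds rely on a shallow teacher and on fixed prefixes. For answer-only privilege, dropping either one removes the barrier.

**Theorem 4 (Executing a single route).** *Take the parameters of Setting 1 with $d=1$, a tree of depth at most $K$ with $J$ leaves, and $T=\lceil K/r\rceil m$.*

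*(i) A deeper teacher. If $N\ge JTm^2$, some $K$-round teacher has an $r$-round fit with $A_{\rm free}=1-o(1)$.*

*(ii) A trajectory objective. For reverse KL and any $N\ge2$, there is an $r$-round teacher with the following property. For each $\theta$, every student within $1$ of the infimum of $p\mapsto\mathcal L_\theta(p;p)$ has accuracy $1-o(1)$.*

The teacher in (ii) satisfies Setting 1, so its fits obey Theorem 2. On many disjoint routes, the same teacher, loss and budget therefore give near-chance accuracy at any self-consistent fit and near-perfect accuracy at the optimum. The trajectory objective rewards the student for *reaching* prefixes at which it can predict the teacher. Holding the prefixes fixed discards that reward.

## 5 CONCLUSION AND LIMITATIONS

On random lookup trees, a frozen teacher of the student's depth can use a reference to confirm a computation, but cannot use it to choose one in advance. The fitted student keeps the search in its reasoning. Closely spaced intermediate results, more teacher computation and a trajectory objective each shorten that search.

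The results are asymptotic and concern population objectives. Theorem 4 does not bound optimization time, and we report no experiments. We do not cover teachers refreshed during training, references that name the route, or networks in which the tables attend to one another. Random tables also give no partial credit, whereas unfinished work on a natural task may be correlated with the answer.

# APPENDIX

## A VIEWS AND COMPLETED LEAVES

Every transcript of queries and answers includes $S_{\rm root}$. The *true entry* of $v$ is the entry of $f_v$ at position $S_{{\rm parent}(v)}$. For forward KL take $\Lambda=1$. Put

$$\kappa=\frac1{m(T+1)\Lambda N},\qquad\delta=\frac{\kappa}{4dN^d}.$$

Both $1/\kappa$ and $1/\delta$ are small.

Fix a teacher and a small collection of policies. Unless stated otherwise, the collection consists of $p_\theta$ for all rules $\theta$. The *pass* at a prefix runs the queries of these policies and of every $q_z$ side by side.

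For a fixed string $h$, run the passes at its successive prefixes, from the empty string to $h$ itself. This makes at most $\tau=r(T+1)$ batches of small width. Apply Lemma 1 with this $\tau$ and $\delta$. It lets each table reveal a small number of entries so that no other entry has an unusually likely value, unless a rare failure called *overflow* occurs. The resulting transcript is the *view* $V_h$. It has three properties.

- **(V1)** $V_h$ extends $V_{h'}$ for each prefix $h'$ of $h$, and does not depend on which $\theta$ is drawn.
- **(V2)** $V_h$ determines $q_z(\cdot\mid X,h)$, $p_\theta(\cdot\mid X,h)$, and the probability $p_\theta(h\mid X)$ of visiting $h$.
- **(V3)** $V_h$ can be obtained in $r$ rounds with small width. The passes do not use one another's answers, so they can run in parallel. A table's announcements depend only on its contents and the queries it receives, so they can be requested in the last round.

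Let $D(X,h)$ be the set of leaves such that $V_h$ reveals every true entry on the route to them. The view determines this set, by following revealed entries from $S_{\rm root}$. By (V1), it increases with $h$.

There are fewer than $2^{T+1}$ strings $h$, so Lemma 1(c) gives

$$\Pr(\text{some view overflows})\le 4\tau n2^{-m}=M^{-1+o(1)}.\tag{A.1}$$

## B PROOFS OF THE MAIN THEOREMS

### B.1 THEOREM 1

Part (ii) is Lemma 3.

For (i), fix $\theta$ and $h$. Let $\pi$ be the conditional law of $Z$ given $V_h$, and set $b_\theta={\rm Avg}(\pi)$. By (V3), $b_\theta$ is an admissible competitor in (3.2). For either divergence and any distribution $p$, expanding the logarithms gives

$$\sum_z\pi(z)\Delta(q_z,p)=\sum_z\pi(z)\Delta(q_z,b_\theta)+\Delta(b_\theta,p).\tag{B.1}$$

Multiply by $p_\theta(h\mid X)$, which $V_h$ determines. Taking expectations and summing over $h$ gives

$$\varepsilon_\theta:=\mathcal L_\theta(p_\theta;p_\theta)-\mathcal L_\theta(b_\theta;p_\theta)=\mathbb E_{p_\theta}\sum_{h\text{ visited}}\Delta(b_\theta,p_\theta).\tag{B.2}$$

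By (3.2), $\mathbb E_\theta\varepsilon_\theta=o(1)$.

Without overflow, Lemma 2 gives ${\rm TV}(\pi,\pi^\circ)\le\kappa$. For forward KL it follows that ${\rm TV}(b_\theta,g_\theta)\le\kappa$. For reverse KL, every token $a$ satisfies

$$\Big|\sum_z(\pi(z)-\pi^\circ(z))\log q_z(a)\Big|\le\kappa\Lambda,\qquad\text{so}\qquad b_\theta\ge e^{-2\kappa\Lambda}g_\theta.\tag{B.3}$$

In both cases ${\rm TV}(b_\theta,g_\theta)\le2\kappa\Lambda$.

Let $H(p,g)=1-\sum_a\sqrt{p(a)g(a)}$. We use the standard facts that $H\le{\rm TV}$, that $2H\le{\rm KL}$ in either direction, and that $\sqrt H$ is a metric. They give

$$H(p_\theta,g_\theta)\le2H(p_\theta,b_\theta)+2H(b_\theta,g_\theta)\le\Delta(b_\theta,p_\theta)+4\kappa\Lambda .$$

Using (A.1) for the overflow event,

$$\mathbb E_{p_\theta}\sum_{h\text{ visited}}H(p_\theta,g_\theta)\le\varepsilon_\theta+\frac4m+(T+1)M^{-1+o(1)}.$$

Lemma 4 and Jensen's inequality now prove (i).

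For (iii), consider a view without overflow in which $\theta_d\notin D(X,h)$. By Lemma 2, each answer is correct with conditional probability at most $u+\kappa$. By (V2), the view determines the probability of visiting $h$ and emitting each answer. Let $P'$ be the probability that $\theta_d$ is completed at the student's last prefix. Summing over $h$ gives

$$A_{\rm free}\le P'+(u+\kappa)(1-P')+o(1).$$

By (i), $P'=P_{\rm complete}+o(1)$. ∎

**Remark 1 (Exact readout fits).** Given any teacher, build the views from the teacher alone and take $p_\theta=b_\theta$. Property (V2) then follows from (V1). By (B.1), this student exactly minimizes the loss on its own prefixes among all readouts of the frozen features $(h,V_h)$. This is the type of fit studied by Anonymous (2026). The proof above applies with $\varepsilon_\theta=0$, so Theorems 1, 2(i) and 3(i) hold for it.

### B.2 THEOREM 2

**Upper bound.** Let $\bar g={\rm Avg}(\text{uniform})$, which does not depend on $\theta$. For $d=1$, the processes $g_\theta$ and $\bar g$ agree until $\theta$ is completed. They therefore complete it with the same probability. Hence

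$$P_{\rm complete}=\mathbb E_{X,\ \text{trace}\sim\bar g}\ \nu\big(D(X,h_{\rm last})\big)\le{\rm Cov}_R(k_T)+o(1),$$

by Theorem 1(ii). Theorem 1(iii) gives part (i). If $T=km$ with $k$ fixed, then $k_T\le k$ for large $m$.

**The optimal teacher.** Choose an inclusion-minimal $C$ attaining ${\rm Cov}_r(k)$. Each checkpoint lies on a covered route, so it is at most $r$ edges below the root or another checkpoint.

The teacher writes the states of $C$ in order of depth, computing each from $S_{\rm root}$ or from a state already in the prefix. It pads the trace to length $T$ and answers $z$. Smooth this teacher as in Lemma 5. It ignores $z$ at the first $T$ positions.

For covered $\theta$, the student writes the same bits and computes $S_\theta$ from the last checkpoint on its route, or from the root. After smoothing, Lemma 5 with $\eta=0$ gives loss $o(1)$ and accuracy $1-o(1)$.

For uncovered $\theta$, take $p_\theta=\bar g$. It copies the teacher at the first $T$ positions and then answers uniformly, so its accuracy is $u+o(1)$. Averaging over $\theta$ gives the value in (4.1).

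**This family is a fit.** Only uncovered $\theta$ with $\nu(\theta)>0$ remain to be checked. Given competitors $(p'_\theta)$, include both families in the views. By (B.1), $b_\theta$ has no greater loss than $p'_\theta$ on the prefixes of $p_\theta$. It therefore suffices to bound (B.2).

Only the last position contributes to (B.2). Its contribution is always $O(m)$, because of smoothing. Outside an event of probability $O(2^{-\sqrt m})$, the trace lists the correct checkpoint states, no view overflows, and the conclusion of Lemma 3 holds.

In that case $D(X,h)$ contains every covered leaf of positive prior mass, because the teacher and the student for that leaf together read its whole route. These leaves already have mass ${\rm Cov}_r(k)$. Since $\nu(D(X,h))\le{\rm Cov}_r(k)$, we conclude that $\theta\notin D(X,h)$.

By Lemma 2, $\pi$ is then within $\kappa$ of uniform. For forward KL this gives $b_\theta\le(1+N\kappa)p_\theta$. For reverse KL, (B.3) applies with $g_\theta=p_\theta$. In either case $\Delta(b_\theta,p_\theta)\le2/m$. Thus $\varepsilon_\theta\le2/m+O(m2^{-\sqrt m})=o(1)$. ∎

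### B.3 THEOREM 3

**Lower bound.** A node has fewer than $2^R$ labels within $R$ edges below it. On the event in Theorem 1(ii), every trace therefore completes at most $L=(k_T+1)2^R$ leaves.

Fix such an $X$, and fix the random seeds used to sample the tokens of $g_\theta$. List the leaves in the order in which they are completed, breaking ties by a fixed order. Flag those that belong to $\theta$. At most $d$ positions in the list are flagged.

A label's depth determines which entry of the reference it could supply. So the next token of $g_\theta$ depends on $\theta$ only through the flags seen so far. By induction, the set of flagged positions determines the whole list. If $\theta_d$ is completed, that set determines $\theta_d$, and hence $\theta$.

The number of rules for which $\theta_d$ is completed is therefore at most $\sum_{j\le d}\binom Lj\le\binom{L+d}d$. There are $2^{d\ell}$ equally likely rules, so

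$$P_{\rm complete}\le\Big(\frac{e(1+L/d)}{2^\ell}\Big)^d+o(1).$$

Suppose $A_{\rm free}\ge3/4$. Since $u\le1/2$, Theorem 1(iii) gives $P_{\rm complete}\ge1/2-o(1)$. The base of the power is then at least $1/3$ for large $m$, so

$$L\ge d(2^\ell/9-1)\ge d2^\ell/18 .$$

Hence $k_T+1\ge d2^{\ell-R}/18>2$, and $k_T\ge d2^{\ell-R}/36$. Part (i) follows from $k_T\le(1+o(1))T/m$.

**Upper bound.** The teacher works through $d$ segments, starting at the root. In segment $i$ it does the following.

1. It writes the states of the $2^{\ell-r+2}-2$ binary-tree nodes at depths $1,\dots,\ell-r+1$ below the current node. Each label at the end of the segment is now $r$ edges from a written state.
2. It writes the $\ell$-bit name of the first such label whose value is $z_i$. If none matches, it names the first label.
3. It writes the state of the node carrying that label, and makes this node current.

Finally it answers $z_d$. Since $\ell\le m$, each segment uses at most $2^{\ell-r+2}m$ bits.

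The student does the same, with $z_i$ replaced by the value of $\theta_i$ computed from the written states. If it has left the path of $\theta$, it acts arbitrarily. The two traces agree unless, in some segment, another candidate label has the same value as $\theta_i$. This has probability $\eta\le d2^\ell/N\le2^K/N$, so $\eta Tm\le1/m$. Lemma 5 gives a fit with accuracy $1-o(1)$. ∎

### B.4 THEOREM 4

The *follower* of a leaf $v$ writes the state of every $r$-th internal node on the route to $v$ and then answers $S_v$. It uses at most $T-m$ bits.

(i) In $K$ rounds the teacher evaluates all leaves. It then acts as the follower of the first leaf whose value is $z$, or of the first leaf if none matches. Given the true reference, it selects $\theta$ except with probability at most $J/N$. Apply Lemma 5, with the follower of $\theta$ as the student.

(ii) Map the strings of $\lceil\log_2J\rceil\le m$ bits onto the leaves, and call them names. The teacher writes a uniform name, writes the states of that leaf's follower, and answers $z$. Mix each next-token distribution with the uniform distribution on allowed tokens, with weight $1/M$. Given the true reference, this teacher answers wrongly with probability at most $\beta=(T+1)/M$.

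By the chain rule, $\mathcal L_\theta(p;p)$ is the KL divergence from the student's law of the question and trace to that of the teacher given $Z$. Consider the student that writes a fixed name of $\theta$ and then follows $\theta$. The teacher gives its trace probability at least $(2J)^{-1}(1-1/M)^{T+1}$. The infimum is therefore at most $\log(2J)+o(1)$.

If a student errs with probability $\alpha$, data processing gives $\mathcal L_\theta(p;p)\ge\alpha\log(1/\beta)-\log2$. A student within $1$ of the infimum thus has

$$\alpha\le\frac{\log(4J)+1+o(1)}{\log(M/(T+1))}=o(1),$$

because $J$ and $T$ are small. ∎

## C SUPPORTING LEMMAS

Let $M_v\in\{M,N\}$ be the size of the range of $f_v$.

**Lemma 1 (Revealing entries).** *Suppose the tables answer at most $\tau$ adaptive batches of queries, each table returning at most $w$ bits per batch. Let $0<\delta\le1$, $s=T+m$, and $B=\tau(w+2s)/\delta$. After answering, a table can make an announcement, determined by its contents and the queries it has received, so that the following hold after every batch.*

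*(a) Given the transcript, including announcements, the tables are independent.*

*(b) Each table has a growing set $I_v$ of at most $B$ revealed positions, whose values the transcript determines. Unless the table has announced overflow,*

$$\Pr(f_v(x)=y\mid\text{transcript})\le(1+\delta)/M_v\qquad\text{for all }x\notin I_v\text{ and all }y.$$

*(c) Each table's announcements take $O((B+\tau)m)$ bits in total. The probability of any overflow is at most $2\tau n2^{-s}$.*

*For lookup queries of width $w$, the same holds without announcements or overflow, with $I_v$ the set of positions read.*

*Proof.* For lookups, unread entries remain independent and uniform, which gives the claim.

In general, given the past, each message is a function of one table. The consistent inputs therefore form a product of sets, which we call cells. This proves (a).

After a table answers, partition its cell as follows. Let $F$ be the remainder not yet assigned to a part. Choose a largest $I'\subseteq[M]\setminus I_v$ on which some assignment $\sigma$ is taken by at least a fraction $((1+\delta)/M_v)^{|I'|}$ of $F$. The empty set qualifies, and ties are broken by a fixed rule. Remove the members of $F$ that agree with $\sigma$ as one part, and repeat.

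Distinct parts have distinct pairs $(I',\sigma)$. The table announces the pair for its own part and adds $I'$ to $I_v$. Maximality of $I'$ gives the inequality in (b). If $|I_v|$ would exceed $B$, the table announces overflow instead and makes no further announcements. The bound on their length follows.

It remains to bound the probability of overflow. Consider

$$\Phi=\log_2\frac{M_v^{\,M-|I_v|}}{|\text{cell}|},$$

which starts at $0$ and is never negative. Except with probability $2^{-s}$, an answer shrinks the cell by a factor of at most $2^{w+s}$. Except with probability $2^{-s}$, the table's part is removed while $F$ is still at least a $2^{-s}$ fraction of the cell.

Outside these two events, one batch increases $\Phi$ by at most

$$w+2s-|I'|\log_2(1+\delta)\le w+2s-\delta|I'|.$$

If neither event ever occurs, summing over batches gives $\delta|I_v|\le\tau(w+2s)$, so the table does not overflow. A union bound over tables and batches proves (c). ∎

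**Lemma 2 (Uncompleted leaves are nearly uniform).** *For large $m$, given any view $V_h$ without overflow, the conditional law $\pi$ of $Z$ satisfies ${\rm TV}(\pi,\pi^\circ)\le\kappa$.*

*Proof.* All probabilities are conditional on the view, which determines the values of the completed leaves.

Let $v$ be a non-root node with a child $v'$. By Lemma 1(a), $S_{{\rm parent}(v)}$ is independent of $f_v$. By Lemma 1(b), the probability that the true entry of $v$ is unrevealed and $S_v\in I_{v'}$ is at most $2B/M$. So, except with probability $2nB/M$, no unrevealed true entry is followed by a revealed one. In that case every uncompleted leaf has an unrevealed true entry.

Suppose $j$ leaves of $\theta$ are uncompleted. Conditioning on all internal tables fixes their true positions and leaves their tables independent. Any specified $j$ values therefore have probability at most

$$\Big(\frac{1+\delta}N\Big)^j+\frac{2nB}M\le N^{-j}+2d\delta+\frac{2nB}M .$$

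Summing the excess over at most $N^d$ values gives

$${\rm TV}(\pi,\pi^\circ)\le\frac\kappa2+\frac{2nBN^d}M\le\kappa ,$$

since $n$, $B$, $N^d$ and $1/\kappa$ are small. ∎

**Lemma 3 (Each checkpoint costs one state).** *With probability $1-O(2^{-\sqrt m})$ over $X$, every set $D(X,h)$ is covered with reach $R$ by at most $\lfloor(1+o(1))T/m\rfloor$ checkpoints.*

*Proof.* Fix $h$ and obtain $V_h$ in $r$ rounds, as in (V3). We mark certain internal nodes, show that they cover $D(X,h)$, and show that many marks are unlikely.

*Lookup policies.* Let the small number $B'$ bound the number of positions read in each table. Mark $v$ in round $t$ if a newly read entry of $f_v$ has a value that was requested as a position from a child's table in some round $t'\le t$.

The requests of round $t$ are determined by the past, and new entries are uniform. So the conditional probability of this mark is at most $nB'^2/M$.

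On the route to a completed leaf, let $t(v)$ be the round in which the true entry of $v$ is first read. If $v$ is unmarked and $v'$ is the next node, then $t(v')>t(v)$. There are only $r$ rounds, so the marked nodes cover the leaf with reach $r$.

*Attention policies.* Split each round into two batches, with tables at odd depth answering first. Apply Lemma 1 afresh to these $2r$ batches with $\delta=1/2$, and let $B'$ be its small bound on revealed positions. From here on, "revealed" refers to this second application. As in (A.1), the probability of overflow for any $h$ is $M^{-1+o(1)}$.

Without overflow, every entry determined by the final transcript is revealed, since $3/(2M_v)<1$. This includes every true entry on the route to a completed leaf.

Mark $v$ in batch $t$ if there was no earlier overflow and $v$ now reveals an entry $x\mapsto y$ such that:

- $x$ is a previously revealed value of its parent's table, or equals $S_{\rm root}$ if its parent is the root;
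- $y$ is a previously revealed position of a child's table.

There are at most $nB'^2$ such pairs. By Lemma 1(b), the conditional probability of the mark is at most $2nB'^2/M$.

On the route to a completed leaf, let $t(v)\in[2r]$ be the batch that reveals the true entry of $v$, and put $t({\rm root})=0$. Adjacent nodes have different times, and a node whose time exceeds those of both neighbors is marked. Between consecutive marked nodes or endpoints, the times therefore first strictly decrease and then strictly increase. Such a stretch has at most $4r$ edges, so the marked nodes cover the leaf with reach $4r$.

*Counting marks.* In both cases, given the past, marks at distinct nodes in one batch depend on independent tables. Fix $c$ nodes and a batch for each, and multiply the conditional probabilities. Summing over these choices gives

$$\Pr(\text{at least }c\text{ nodes are marked})\le\Big(\frac{4rn^2B'^2}M\Big)^c=2^{-cm'},\qquad m'=(1-o(1))m .$$

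Take $c=\lfloor(T+1+\sqrt m)/m'\rfloor+1$. A union bound over the strings $h$ gives failure probability at most $2^{-\sqrt m}$, apart from overflow. Since $T\ge m$, we have $c-1=\lfloor(1+o(1))T/m\rfloor$. ∎

**Lemma 4 (From tokens to traces).** *If $\mathbb E_p\sum_{h\text{ visited}}H(p,g)\le\alpha$, then the laws of the question and trace under $p$ and $g$ have total variation distance at most $4\sqrt\alpha$.*

*Proof.* Work under $p$. Let $U_t$ be the square root of the likelihood ratio of $g$ to $p$ after $t$ tokens. Then $U_t^2$ is a supermartingale, and

$$\mathbb E[U_{t+1}\mid\text{past}]=U_t(1-H_t),$$

where $H_t$ is the value of $H(p,g)$ at the current prefix.

Stop when $U_t>2$ or when the trace ends, and call the stopped value $U$. Then $\mathbb EU\ge1-2\alpha$ and $\mathbb EU^2\le1$, so $\mathbb E(U-1)^2\le4\alpha$.

Every event $G$ satisfies $\Pr_g(G)\ge\mathbb E[\mathbf 1_G\mathbf 1_{U\le2}U^2]$. Also $1-\mathbf 1_{U\le2}U^2\le2|U-1|$. Hence

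$$\Pr_p(G)-\Pr_g(G)\le2\,\mathbb E|U-1|\le4\sqrt\alpha .\qquad∎$$

**Lemma 5 (Teachers that the student can reproduce).** *Consider a deterministic teacher and, for a rule $\theta$, a deterministic student. Suppose the student and the teacher given $Z$ produce the same trace except with probability $\eta$, where $\eta Tm\to0$. Smooth both by mixing each next-token distribution with the uniform distribution on allowed tokens, with weight $1/M$.*

*Then all log-probabilities are $O(m)$ in absolute value, the student's accuracy changes by $o(1)$, and $\mathcal L_\theta(p_\theta;p_\theta)=o(1)$ for either divergence. If the same bound $\eta$ holds for every $\theta$, the smoothed students form a fit.*

*Proof.* Each allowed token has probability at least $1/(M(N+2))$, so each term of (3.1) is $O(m)$.

Except with probability $\eta+(T+1)/M$, the deterministic traces agree and the smoothed student follows that trace. On this event the two next-token distributions coincide at every visited prefix. The loss is therefore at most

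$$\big(\eta+(T+1)/M\big)(T+1)\,O(m)=o(1).$$

Smoothing changes the accuracy by at most $(T+1)/M$. Since losses are nonnegative, (3.2) follows. ∎
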